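\documentclass[11pt]{article}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[margin=0.92in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\allowdisplaybreaks

\title{\textsf{Sharp $\ell^p$ Bounds for FISTA on the Discrete Dirichlet Problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In April 2026, Bartz, Bauschke, Gao, and Moursi showed that FISTA converges in
the Hilbert norm on every solvable least squares problem with an affine
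constraint.

We determine how far this norm can be replaced by an $\ell^p$ norm in a basic
instance: the Dirichlet energy on $\ZZ^d$, with values prescribed on an
arbitrary set. For their parameter sequences, a constant step size, and feasible
starting points, the worst factor by which $n$ steps magnify the $\ell^p$ error
has exact order $n^{\max\{0,\,(d|1-2/p|-3)/4\}}$. The only exception is $d=3$
with $p\in\{1,\infty\}$, where the exact order is $\sqrt{\log n}$. Thus FISTA is
stable in the maximum norm under all such constraints if and only if $d\le2$.
Without a constraint, it is stable if and only if $d\le4$. Whenever the worst
factor is unbounded, there is a single instance on which the proximal gradient
method converges in $\ell^p$ while FISTA is unbounded in $\ell^p$.
\end{abstract}

\section{Introduction}

Our standing assumptions are that $d\ge1$ is an integer and that
\begin{equation}\label{setting}
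\boxed{\begin{aligned}
&X:=\ell^2(\ZZ^d),\qquad A\colon X\to X^d,\qquad (Ax)_j(v):=x(v+e_j)-x(v),\\
&f:=\tfrac12\|A\cdot\|_2^2,\qquad \beta\ge\|A^*A\|=4d,\\
&\varnothing\ne\Omega\subseteq\ZZ^d,\qquad b\in X,\qquad
V:=\{x\in X\mid x=b\text{ outside }\Omega\}.
\end{aligned}}
\end{equation}
We consider the discrete Dirichlet problem
\begin{equation}\label{problem}
\text{minimize } f(x)\quad\text{subject to } x\in V,
\end{equation}
and suppose that it has a solution $s$, as is the case if $\Omega$ is finite or
$b=0$. The solution is unique because $A$ is injective. The proximal gradient
operator for $(f,\iota_V)$ is $T:=P_V\circ(\Id-\frac1\beta A^*A)$. We fix
parameters with
\begin{equation}\label{params}
\boxed{t_0=1,\qquad t_n\ge\tfrac{n+2}{2},\qquad t_{n+1}^2-t_{n+1}\le t_n^2
\qquad(n\ge0),}
\end{equation}
and run FISTA \cite{BT,Nes}:
\begin{equation}\label{fista}
\boxed{y_0:=x_0,\qquad x_{n+1}:=Ty_n,\qquad
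y_{n+1}:=x_{n+1}+\frac{t_n-1}{t_{n+1}}(x_{n+1}-x_n).}
\end{equation}

In the Hilbert norm, the behaviour of this iteration is now known.

\begin{fact}[Bo\c{t}--Fadili--Nguyen and Jang--Ryu, 2025; Bauschke--Tung, 2026]
Consider the sum of a $\beta$-smooth convex function and a proper lower
semicontinuous convex function on a Hilbert space. If the sum has a minimizer,
then FISTA with parameters \eqref{params} converges weakly to one
\textup{\cite{BFN,JR,BM}}. Strong convergence can fail for a convex quadratic
over a closed convex cone \textup{\cite{BTung}}.
\end{fact}

\begin{fact}[Bartz--Bauschke--Gao--Moursi, 2026]\label{f:strong}
For a solvable least squares problem over a closed affine subspace of a Hilbert
space, FISTA with parameters \eqref{params} converges strongly to the solution
nearest to $x_0$ \textup{\cite[Theorem~4.1]{BBGM}}. In particular,
$\|x_n-s\|_2\to0$ in \eqref{fista} for every $x_0\in X$.
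\end{fact}

Fact~\ref{f:strong} removed the closedness hypotheses of \cite{MNPV}, so it
holds however irregular $\Omega$ may be. The unaccelerated method, however, does
more. On $\Omega$, the operator $T$ takes local averages. It is therefore defined
for all functions on $\ZZ^d$, and it never increases the $\ell^p$ error, for any
$1\le p\le\infty$. For $p=\infty$, this is the discrete maximum principle. To
measure how much of this survives acceleration, set
\begin{equation}\label{Mn}
\boxed{M_n:=\sup_{\Omega}\ \sup_{0\ne x_0-s\in\ell^p(\Omega)}
\frac{\|x_n-s\|_p}{\|x_0-s\|_p},\qquad \kappa:=\Big|\frac1p-\frac12\Big|.}
\end{equation}
Elements of $\ell^p(\Omega)$ are extended by zero, so $x_0$ takes the prescribed
values outside $\Omega$.

Our aim is to prove that \emph{the exact order of $M_n$ is}
\begin{equation}\label{Bn}
\boxed{B_n:=\begin{cases}
\sqrt{\log n},&\text{if $d=3$ and $p\in\{1,\infty\}$;}\\
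n^{\max\{0,\,(2d\kappa-3)/4\}},&\text{otherwise}
\end{cases}}
\end{equation}
(Theorem~\ref{t:main}). This decides for which $(d,p)$ Fact~\ref{f:strong} has an
$\ell^p$ counterpart for \eqref{problem} (Theorem~\ref{t:conv}). The constraint
changes the answer: for $\Omega=\ZZ^d$, the magnification is bounded exactly when
$(d-1)\kappa\le\frac32$ (Theorem~\ref{t:free}). In the maximum norm, the
magnification is as follows.
\begin{center}
\begin{tabular}{l|cccc}
&$d\le2$&$d=3$&$d=4$&$d\ge5$\\\hline
no constraint&bounded&bounded&bounded&unbounded\\
worst constraint&bounded&$\sqrt{\log n}$&$n^{1/4}$&$n^{(d-3)/4}$
\end{tabular}
\end{center}

Several ideas come from earlier work. The Bessel profile of Nesterov's method on
quadratics appears in \cite{SBC}. Kindermann \cite{Kin} expressed the error
polynomials through Gegenbauer polynomials when $t_n$ is affine in $n$. Closest
to our setting, Berthier and Li \cite{BL} related accelerated averaging on the
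unconstrained lattice to the Euler--Poisson--Darboux wave equation. Growth in
$L^p$ of $L^2$-stable difference schemes is a classical subject \cite{BTW}, and
our upper bound follows the usual approach to spectral multipliers on irregular
domains; see \cite{DOS}. The lower bounds use the principle that many small holes
act like a potential \cite{RT,CM}. To our knowledge, these lower bounds and the
resulting classification are new.

Section~\ref{s:aux} prepares the tools, and Section~\ref{s:main} determines the
order of $M_n$. Section~\ref{s:conv} treats convergence and the unconstrained
case.

Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $d$, $p$,
$\beta$, and fixed cutoff functions. Estimates in $n$ are stated for $n\ge2$. We
write $\widehat x(\xi)=\sum_vx(v)e^{-iv\cdot\xi}$ and
$\langle\eta\rangle=(1+|\eta|^2)^{1/2}$. Test vectors may be complex, since this
does not change the $\ell^p$ operator norm of a real matrix.

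\section{Auxiliary results}\label{s:aux}

Set $H:=\frac1\beta A^*A$ and $W:=\Id-H$. The matrix $W$ is symmetric and
stochastic. The symbol of $H$ is
\[
\sigma(\xi)=\frac4\beta\sum_{j=1}^d\sin^2(\xi_j/2)
=\frac{|\xi|^2}{\beta}+O(|\xi|^4),
\]
with $0\le\sigma\le1$ and $\sigma(\xi)\asymp|\xi|^2$ on $[-\pi,\pi]^d$. Let
$H_\Omega$ be the compression of $H$ to $\ell^2(\Omega)$. Put
$\theta_n:=(t_{n-1}-1)/t_n$, so that $\theta_1=0$, and define polynomials in
$\lambda$ by
\begin{equation}\label{Q}
Q_0=1,\qquad Q_1=1-\lambda,\qquad
Q_{n+1}=(1-\lambda)\big(Q_n+\theta_n(Q_n-Q_{n-1})\big).
\end{equation}
For $x_0-s\in\ell^p(\Omega)$, induction gives $x_n-s=Q_n(H_\Omega)(x_0-s)$. Hence
\begin{equation}\label{MQ}
M_n=\sup_\Omega\|Q_n(H_\Omega)\|_{p\to p}.
\end{equation}
These matrices are symmetric, so their norms are unchanged when $p$ is replaced
by the conjugate exponent $p'$.

\begin{fact}[see \cite{Wat}]\label{f:bessel}
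The function
\begin{equation}\label{poisson}
\phi(r):=\frac{2J_1(r)}{r}=\frac2\pi\int_{-1}^1\sqrt{1-\tau^2}\cos(\tau r)\,d\tau
\end{equation}
satisfies $\phi''+\frac3r\phi'+\phi=0$, $\phi(0)=1$, and $\phi'(0)=0$. For
$r\ge1$, it equals $\re(a(r)e^{ir})$, where $|a^{(j)}(r)|\le C_jr^{-3/2-j}$ for
all $j$ and $a(r)\sim\sqrt{8/\pi}\,e^{-3\pi i/4}r^{-3/2}$ as $r\to\infty$. In
particular, for $r\geq0$,
\[
|\phi(r)|+|\phi''(r)|\lesssim(1+r)^{-3/2},\qquad
|\phi'(r)|\lesssim r(1+r)^{-5/2}.
\]
\end{fact}

\begin{fact}\label{f:harm}
We have the following estimates.
\begin{enumerate}
\item If $1<p\le2$, then
$\int_{[-\pi,\pi]^d}|\xi|^{-2d\kappa}|\widehat x(\xi)|^2\,d\xi\lesssim\|x\|_p^2$.
\item If $C$ is a cube in $\ZZ^3$ and $z_C$ is the mean of $z$ on $C$, then
$\|z-z_C\|_{\ell^6(C)}\lesssim\|Az\|_{\ell^2(C)}$.
\item For fixed $\psi\in C_c^\infty(\RR^d)$ and $R\ge1$,
$\ \sup_{y}\big|\int\psi(\eta)e^{i(y\cdot\eta\pm R\langle\eta\rangle)}d\eta\big|
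\lesssim R^{-d/2}$.
\item Let $1<p<\infty$. Let $a$ be smooth, zero near the origin, and such that
$|\partial^ja(\xi)|\le C_j|\xi|^{-(d-1)\kappa-|j|}$ for every multi-index $j$.
Then $a(\xi)e^{\pm i|\xi|}$ are Fourier multipliers of $L^p(\RR^d)$.
\end{enumerate}
\end{fact}
\begin{proof}
(i): Apply the Hardy--Littlewood--Sobolev inequality to the function equal to
$x(v)$ on $v+[0,1)^d$. On $[-\pi,\pi]^d$, its Fourier transform has modulus
comparable to $|\widehat x|$.
(ii): Apply the Sobolev--Poincar\'e inequality to the multilinear interpolant of
$z$.
(iii): This is stationary phase \cite[Chapter~VIII]{Ste}, as the Hessian of
$\langle\eta\rangle$ is positive definite.
(iv): This is the theorem of Peral \cite{Per} and Miyachi \cite{Miy}; see also
\cite[Chapter~IX]{Ste}.
\end{proof}

\begin{lemma}[the error polynomials]\label{l:Q}
Let $\lambda=\sin^2\omega$ with $0\le\omega\le\pi/2$. Uniformly over all
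sequences satisfying \eqref{params}, we have:
\begin{enumerate}
\item $|Q_n(\lambda)|\lesssim(1+n^2\lambda)^{-3/4}e^{-n\lambda/2}$.
\item $Q_n(\lambda)=\cos^{n+1}\!\omega\,
\big[\phi(n\omega)+O\big(\omega(\log n)^2(1+n\omega)^{-3/2}\big)\big]$.
\item $|Q_n(\lambda)-\phi(n\sqrt\lambda)|\lesssim n^{-3/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $Q_n(0)=1$, we may take $\omega>0$. Define real-linear maps of $\mathbb C$
and a sequence by
\[
\Phi_kz:=e^{i\omega}(\re z+i\theta_k\im z),\qquad z_1:=1,\qquad
z_{k+1}:=\Phi_kz_k.
\]
For $k\ge2$, we have $\re(e^{-i\omega}z_k)=\re z_{k-1}$, and therefore
$\re z_{k+1}=(1+\theta_k)\cos\omega\re z_k-\theta_k\re z_{k-1}$. Comparison with
\eqref{Q} gives
\begin{equation}\label{Qz}
Q_n(\lambda)=\cos^{n+1}\!\omega\,\re z_n.
\end{equation}
Set $\varepsilon_k:=|1-\theta_k-3/k|+k^{-2}$.

\textbf{Claim 1:} $\sum_{k\le n}k\varepsilon_k\lesssim(\log n)^2$ and
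$\sum_k\varepsilon_k\lesssim1$.

Put $\Delta_k:=t_k-t_{k-1}-\frac12$. By \eqref{params},
$(t_k-\frac12)^2\le t_{k-1}^2+\frac14$, so
$\Delta_k\le1/(8t_{k-1})\le1/(4k)$. Also
$\sum_{k\le n}\Delta_k=t_n-(n+2)/2\ge0$. Hence
$\sum_{k\le n}|\Delta_k|\lesssim\log n$ and $t_n=n/2+O(\log n)$. Since
$1-\theta_k=(\frac32+\Delta_k)/t_k$, we get
$k\varepsilon_k\lesssim|\Delta_k|+\log(k+1)/k$. This proves the first estimate.
The second follows by summing over dyadic blocks.

\textbf{Claim 2:} $\|\Phi_{n-1}\cdots\Phi_k\|\lesssim
\big((1+k\omega)/(1+n\omega)\big)^{3/2}$ for $1\le k\le n$.

We have $\|\Phi_k\|=\max\{1,\theta_k\}\le1+\varepsilon_k$, so all these products
are uniformly bounded. It thus suffices to prove the bound $(k/n)^{3/2}$ for
$k\ge2|\zeta|$, where $\zeta:=3/(1-e^{2i\omega})$ and $|\zeta|\asymp1/\omega$.
For such $k$, the quantity $\mathcal E_k(z):=|z|^2+\re(\zeta z^2)/k$ lies between
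$\frac12|z|^2$ and $\frac32|z|^2$. Moreover,
\begin{align*}
|\Phi_kz|^2&=|z|^2-(1-\theta_k^2)(\im z)^2
=\big(1-\tfrac3k\big)|z|^2+\tfrac3k\re(z^2)+O(\varepsilon_k|z|^2),\\
(\Phi_kz)^2&=e^{2i\omega}z^2+O\big((k^{-1}+\varepsilon_k)|z|^2\big).
\end{align*}
Because $3+\zeta e^{2i\omega}=\zeta$, these combine to
\[
\mathcal E_{k+1}(\Phi_kz)
=\big(1-\tfrac3k+O(\varepsilon_k+|\zeta|k^{-2})\big)\mathcal E_k(z).
\]
The error terms have a bounded sum over $k\ge2|\zeta|$, and Claim~2 follows.

(i): Use \eqref{Qz} and Claim~2 with $k=1$.

(ii): The function $Z:=\phi-i\phi'$ satisfies $Z'(r)=iZ(r)+3i\phi'(r)/r$. Hence
\begin{align*}
Z((k+1)\omega)&=e^{i\omega}\Big[Z(k\omega)
+3i\int_k^{k+1}e^{i\omega(k-\tau)}\frac{\phi'(\tau\omega)}{\tau}\,d\tau\Big],\\
\Phi_kZ(k\omega)&=e^{i\omega}\big[Z(k\omega)+i(1-\theta_k)\phi'(k\omega)\big].
\end{align*}
By Fact~\ref{f:bessel}, the integrand has derivative
$O(\omega k^{-1}(1+k\omega)^{-3/2})$. The two lines thus differ by
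$O(\omega k\varepsilon_k(1+k\omega)^{-3/2})$. Also
$|z_1-Z(\omega)|\lesssim\omega$. Propagating these errors with Claim~2 and summing
them with Claim~1, we find
$|z_n-Z(n\omega)|\lesssim\omega(\log n)^2(1+n\omega)^{-3/2}$.

(iii): If $\omega\ge n^{-1/2}$, then both terms are $O(n^{-3/4})$. Otherwise,
(ii) bounds the difference by a multiple of
$(n\omega^2+\omega(\log n)^2)(1+n\omega)^{-3/2}\lesssim n^{-3/4}$.
\end{proof}

We say that a matrix $K$ has \emph{width} at most $r$ if $K(v,v')=0$ whenever
$|v-v'|_\infty>r$.

\begin{lemma}[from $\ell^2$ to $\ell^p$]\label{l:upper}
Let $1\le p\le2$ and $G_n(\lambda):=(1+n^2\lambda)^{-3/4}e^{-n\lambda/4}$. Let
$K$ be a matrix on $\Omega$ of width at most $2n$ such that
$\|Kx\|_2\le\|G_n(H_\Omega)x\|_2$ for all $x\in\ell^2(\Omega)$. Then
$\|K\|_{p\to p}\lesssim B_n$.
\end{lemma}
\begin{proof}
The case $p=2$ is clear, so let $p<2$. On $[0,1]$, the function $G_n$ is a power
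series in $1-\lambda$ with nonnegative coefficients. The entries of
$\Id-H_\Omega$ are entries of $W$. Hence $|G_n(H_\Omega)x|\le G_n(H)|x|$
pointwise. Plancherel's identity and the inequalities of H\"older and
Hausdorff--Young give, for some $c>0$,
\[
\|Kx\|_2\le\big\|G_n(H)|x|\big\|_2\lesssim
\Big(\int_{\RR^d}(1+n|\xi|)^{-3/(2\kappa)}e^{-cn|\xi|^2}d\xi\Big)^{\kappa}\|x\|_p.
\]
The factor in front of $\|x\|_p$ has order $n^{-d\kappa}$,
$n^{-d\kappa}(\log n)^\kappa$, or $n^{-d\kappa}n^{(2d\kappa-3)/4}$, according as
$d\kappa$ is less than, equal to, or greater than $\frac32$. If $d\kappa=\frac32$
and $p>1$, then $G_n(\sigma(\xi))\lesssim(n|\xi|)^{-d\kappa}$, and
Fact~\ref{f:harm}(i) removes the logarithm. In all cases,
$\|Kx\|_2\lesssim n^{-d\kappa}B_n\|x\|_p$.

Now split $x=\sum_Cx_C$ along a tiling by cubes $C$ of side $n$. Each $Kx_C$ is
supported in the concentric cube of side $5n$, and these larger cubes have bounded
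overlap. By H\"older's inequality,
\[
\|Kx\|_p^p\lesssim\sum_C\|Kx_C\|_p^p
\lesssim\sum_C\big(n^{d\kappa}\|Kx_C\|_2\big)^p\lesssim B_n^p\|x\|_p^p.\qedhere
\]
\end{proof}

The next two lemmas serve the case $d=3$. Let $\mathbb B$ be the closed ball of
radius $2$ about the origin of $\RR^3$. For a function $u$ on $\RR^3$, put
\[
u^h(v):=u(hv)\quad(v\in\ZZ^3),\qquad\text{where } h:=\sqrt\beta/n.
\]
The first lemma is a quantitative lattice version of the corrector method of
\cite{CM}.

\begin{lemma}[constraints imitate a potential]\label{l:holes}
Let $d=3$, let $n$ be large, and let $1\le K\le n^{1/10}$. Let
$q\colon\RR^3\to[0,K]$ vanish outside $\mathbb B$. Then there are $\Omega$ and
$\chi\colon\ZZ^3\to[0,1]$ such that $\chi=0$ outside $\Omega$, $\chi=1$ at all but
$O(Kn^{14/5})$ points, and
\[
\Big\|(\Id+n^2H_\Omega)^{-1/2}
\big(n^2H_\Omega(\chi u^h)-\chi\,(qu-\Delta u)^h\big)\Big\|_2
\lesssim K^{3/2}n^{7/5}\|u\|_{C^4}
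\]
for every $u\in C^4(\RR^3)$ supported in $\mathbb B$.
\end{lemma}
\begin{proof}
Choose integers $m\asymp n^{3/5}$ and $l\asymp n^{7/10}$ such that $2m+1$ divides
$l$. With $\delta_0$ the unit mass at $0$, set
\[
c_m:=\sum_{j=0}^{m-1}(W^j\delta_0)(0),\qquad
\psi:=\frac1{c_m}\sum_{j=0}^{m-1}W^j\delta_0,\qquad \rho:=W^m\delta_0.
\]
Fourier inversion gives $\|W^j\delta_0\|_\infty\lesssim(1+j)^{-3/2}$. Thus
$1\le c_m\lesssim1$, and the probability vector $\rho$ satisfies
$\|\rho\|_{6/5}\lesssim m^{-1/4}$. Since $\widehat\psi\ge0$, we have
$0\le\psi\le\psi(0)=1$. Both $\psi$ and $\rho$ are supported in $[-m,m]^3$, and
$H\psi=(\delta_0-\rho)/c_m$.

Tile $\ZZ^3$ by cubes $C$ of side $l$, and tile each $C$ by $\asymp n^{3/10}$
cubes of side $2m+1$. In each $C$, select the centres of
\[
N_C:=\Big\lfloor c_mn^{-2}\sum_{v\in C}q^h(v)\Big\rfloor
\lesssim Kl^3n^{-2}\lesssim n^{1/5}
\]
of the small cubes. Let $\Gamma$ be the set of selected points, so that
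$|\Gamma|\lesssim Kn$. Put
\[
\Omega:=\ZZ^3\setminus\Gamma,\qquad \eta:=\sum_{v\in\Gamma}\psi(\cdot-v),\qquad
\chi:=1-\eta,\qquad \nu:=\frac{n^2}{c_m}\sum_{v\in\Gamma}\rho(\cdot-v).
\]
The translates of $\psi$ have disjoint supports, of total size
$O(m^3|\Gamma|)=O(Kn^{14/5})$. This gives the stated properties of $\chi$, as well
as $\|\eta\|_2\lesssim K^{1/2}n^{7/5}$. On $\Omega$, we have $n^2H\chi=\nu$.

Normalize $\|u\|_{C^4}=1$, and write $D_ex:=x(\cdot+e)-x$ for $e=\pm e_j$. By the
discrete product rule, $n^2H(\chi u^h)-\chi(qu-\Delta u)^h$ equals, on $\Omega$,
\begin{equation}\label{four}
\chi\big(n^2Hu^h+(\Delta u)^h\big)+\eta q^hu^h
+\frac{n^2}{\beta}\sum_e(D_e\eta)(D_eu^h)+(\nu-q^h)u^h.
\end{equation}
By duality, it suffices to pair \eqref{four} with $y\in\ell^2(\Omega)$ satisfying
$\|y\|_2+n\|Ay\|_2\le1$. The first term contributes $O(n^{-2}n^{3/2})$ by Taylor's
formula. The second contributes at most $K\|\eta\|_2$. After summation by parts,
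the third contributes
\[
O\big(n^2\|\eta\|_2(n^{-1}\|Ay\|_2+n^{-2}\|y\|_2)\big)=O(\|\eta\|_2).
\]
For the fourth, put $z:=u^h\overline y$. Then $\|Az\|_2\lesssim1/n$ and
$\|z\|_1\lesssim n^{3/2}$. The function $\nu-q^h$ vanishes outside $O((n/l)^3)$
cubes $C$. On each of them,
\[
\Big|\sum_{v\in C}(\nu-q^h)(v)\Big|\le n^2,\qquad
\|\nu-q^h\|_{\ell^{6/5}(C)}\lesssim n^2N_Cm^{-1/4}+Kl^{5/2}\lesssim Kl^3m^{-1/4}.
\]
Write $z=z_C+(z-z_C)$ on $C$. Fact~\ref{f:harm}(ii) and Cauchy--Schwarz over the
cubes yield
\[
\Big|\sum_v(\nu-q^h)(v)z(v)\Big|
\lesssim n^2l^{-3}\|z\|_1+(n/l)^{3/2}Kl^3m^{-1/4}\|Az\|_2\lesssim Kn^{7/5}.\qedhere
\]
\end{proof}

We now choose the potential. An exponential wall reflects different frequencies at
different depths. This lets many frequency bands start in separate shells and
reach the origin together. The coordinates below are the familiar Rindler
coordinates for the Klein--Gordon equation; see, e.g., \cite{Ful}.

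\begin{lemma}[a focusing wave]\label{l:wave}
There is an absolute constant $C_0\ge1$ with the following property. For all large
$L$, with $\delta:=e^{-L/100}$, there are $q\colon\RR^3\to[0,e^{C_0L}]$ and a
smooth $u\colon[-1,1]\times\RR^3\to\mathbb C$ such that:
\begin{enumerate}
\item $q$ and each $u(\tau,\cdot)$ vanish outside $\mathbb B$, and
$\|u(\tau,\cdot)\|_{C^4}\le e^{C_0L}$.
\item $\|u(0,\cdot)\|_\infty\lesssim1$.
\item $|\partial_\tau^2u-\Delta u+qu|\le\delta^2$ everywhere.
\item The average $U(y):=\frac2\pi\int_{-1}^1\sqrt{1-\tau^2}\,u(\tau,y)\,d\tau$
satisfies $\re U(y)\gtrsim\sqrt L$ for $|y|\le\delta/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $|\tau|\le1$ and $|r|\le2$, set
\[
\alpha:=e^{L(r-\tau-4/5)},\qquad \gamma:=e^{L(r+\tau-1)},\qquad
q_0(r):=L^2\alpha\gamma=L^2e^{L(2r-9/5)}.
\]
With $\zeta:=1+i\delta$ and principal square roots, define
\[
F_z(\alpha,\gamma):=\frac{\sqrt{-z}}{\sqrt{\gamma-z}}\,
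e^{-\sqrt\alpha\sqrt{\gamma-z}},\qquad w:=F_\zeta-F_{-1}.
\]
We also regard $w$ as a function of $(\tau,r)$. Differentiation gives
$4\partial_\alpha\partial_\gamma F_z=F_z$, while
\begin{equation}\label{null}
\partial_r-\partial_\tau=2L\alpha\partial_\alpha,\qquad
\partial_r+\partial_\tau=2L\gamma\partial_\gamma.
\end{equation}
Therefore $\partial_\tau^2w-\partial_r^2w+q_0w=0$.

Note that $|\gamma-\zeta|\ge\delta$ and
$\re\sqrt{\gamma-\zeta}\gtrsim\delta\sqrt\gamma$. For $\gamma\le2$, the latter
follows from $2\re\sqrt{\gamma-\zeta}\,|\im\sqrt{\gamma-\zeta}|=\delta$. For
$\gamma\ge2$, it follows from $\re\sqrt{\gamma-\zeta}\ge\sqrt{\gamma-1}$. Each
$r$-derivative of $F_z$ is its exponential factor times a polynomial in $L$,
$\sqrt\alpha$, $\gamma$, and $(\gamma-z)^{\pm1/2}$. Hence, with absolute constants
$C,c>0$,
\begin{equation}\label{E1}
|w|\lesssim\delta^{-1/2},\qquad
|\partial_r^jw|\le e^{CL}\exp\big(-c\delta\sqrt{\alpha\gamma}\big)\quad(0\le j\le5).
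\end{equation}
From $\partial_\alpha F_z=-\sqrt{-z}\,e^{-\sqrt\alpha\sqrt{\gamma-z}}/(2\sqrt\alpha)$,
we obtain
\begin{equation}\label{E2}
|\alpha\partial_\alpha w|\lesssim\sqrt\alpha,\qquad
w=\sqrt{\frac{\zeta}{\zeta-\gamma}}-\frac1{\sqrt{1+\gamma}}+O(\sqrt\alpha).
\end{equation}
The definition of $w$ and \eqref{E2} also give
\begin{equation}\label{E3}
|w|\lesssim\min\{1,\sqrt\alpha+\gamma\},\qquad
|\gamma\partial_\gamma w|\lesssim\gamma(1+\sqrt\alpha)\qquad
\text{if }\gamma\le\tfrac12.
\end{equation}

Fix a smooth $\vartheta$ equal to $1$ on $[0,1]$ and to $0$ on $[11/10,\infty)$.
For $y\in\mathbb B$ and $r=|y|$, put
\[
q(y):=q_0(r),\qquad \widetilde w(\tau,r):=w(\tau,r)-w(\tau,-r),\qquad
u(\tau,y):=\vartheta(r)\frac{\widetilde w(\tau,r)}{r},
\]
and extend $q$ and $u$ by zero. We shall use the identity
\begin{equation}\label{sphere}
\frac{\widetilde w(\tau,|y|)}{|y|}
=\frac1{2\pi}\int_{S^2}(\partial_rw)(\tau,y\cdot e)\,de,
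\end{equation}
which also defines $u$ at $y=0$.

(i): Smoothness and the bound follow from \eqref{sphere} and \eqref{E1}.

(ii): Let $\tau=0$. If $\gamma\le\frac12$, then $|w|\lesssim1$ by \eqref{E3}.
Otherwise $\sqrt{\alpha\gamma}=e^{L/10}\gamma\ge\frac12e^{L/10}$, and
$|w|\lesssim1$ by \eqref{E1}. This settles $|y|\ge\frac12$. For $|r|\le\frac12$,
\eqref{null}, \eqref{E2}, and \eqref{E3} give
$|\partial_rw|\lesssim L(\sqrt\alpha+\gamma)\lesssim1$. Now \eqref{sphere} settles
$|y|\le\frac12$.

(iii): For $0<r\le11/10$, the radial form of the Laplacian gives
\begin{equation}\label{resid}
\partial_\tau^2u-\Delta u+qu
=-\vartheta\,\frac{q_0(r)-q_0(-r)}{r}\,w(\tau,-r)
-\frac{\vartheta''\widetilde w+2\vartheta'\partial_r\widetilde w}{r},
\end{equation}
and $0\le q_0(r)-q_0(-r)\le4Lr\,q_0(r)$. If $r\le4/5$, then \eqref{resid} is
$O(L^3e^{-L/5}\delta^{-1/2})$. Now let $4/5\le r\le11/10$. At $(\tau,-r)$, we have
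$\gamma\le e^{-Lr}$ and $\alpha\le e^{L(1/5-r)}$. So, at this point,
\begin{equation}\label{back}
|w|+|\partial_rw|\lesssim Le^{L(1/10-r/2)}.
\end{equation}
The first term of \eqref{resid} is thus
$O(L^4e^{L(3r/2-17/10)})=O(L^4e^{-L/20})$. The second term vanishes unless $r\ge1$,
in which case $\sqrt{\alpha\gamma}\ge e^{L/10}$ at $(\tau,r)$. By \eqref{E1} and
\eqref{back}, it is $O(Le^{-2L/5})$. All these bounds are $o(\delta^2)$.

(iv): Fix $|r|\le\delta/2$. For $0\le\tau\le1$, we have $\alpha\le e^{-L/2}$, so
\eqref{null} and \eqref{E2} yield
\[
\partial_rw=\partial_\tau w+O(1),\qquad w=\sqrt{\zeta/(\zeta-\gamma)}+O(1).
\]
For $-1\le\tau\le0$, both $\gamma$ and $\gamma\sqrt\alpha$ are at most $e^{-L/2}$.
There \eqref{null} and \eqref{E3} yield $\partial_rw=-\partial_\tau w+O(1)$ and
$w=O(1)$. Integrating by parts on each of the two intervals, we find
\begin{equation}\label{focus}
\int_{-1}^1\sqrt{1-\tau^2}\,\partial_rw\,d\tau
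=\int_0^1\frac{\tau}{\sqrt{1-\tau^2}}\sqrt{\frac{\zeta}{\zeta-\gamma}}\,d\tau+O(1).
\end{equation}
The last integrand has nonnegative real part. If $\delta\le1-\tau\le1/L$, then
$1-\gamma\asymp L(1-\tau)\ge L\delta$, so this real part is comparable to
$L^{-1/2}(1-\tau)^{-1}$. Since $L^{-1/2}\log(1/(L\delta))\asymp\sqrt L$, the real
part of \eqref{focus} is $\gtrsim\sqrt L$ for large $L$. Averaging with
\eqref{sphere} completes the proof.
\end{proof}

\section{Main Results: Lower Bounds and the Exact Order}\label{s:main}

We start with dimension three, where the instability is only logarithmic.

\begin{proposition}[the critical dimension]\label{p:three}
If $d=3$ and $p\in\{1,\infty\}$, then $M_n\gtrsim\sqrt{\log n}$ for all large $n$.
\end{proposition}
\begin{proof}
By symmetry, we may take $p=\infty$. Apply Lemma~\ref{l:wave} with
$L:=(\log n)/(100C_0)$. Then $K:=e^{C_0L}=n^{1/100}$ and $\delta\ge n^{-1/10000}$.
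Let $\Omega$ and $\chi$ be given by Lemma~\ref{l:holes} for the resulting $q$. Set
\[
x(\tau):=\chi\,u(\tau,\cdot)^h\in\ell^2(\Omega),\qquad D:=n\sqrt{H_\Omega},\qquad
E(\tau):=x''(\tau)+D^2x(\tau).
\]
Then $\|x(0)\|_\infty\lesssim1$ and $\|x(0)\|_2\lesssim n^{3/2}$. By
Lemma~\ref{l:wave}(i),(iii) and Lemma~\ref{l:holes},
\[
\|(\Id+D^2)^{-1/2}E(\tau)\|_2\lesssim n^{3/2}\delta^2+K^{5/2}n^{7/5}
\lesssim n^{3/2}\delta^2.
\]
Duhamel's formula reads
\[
x(\tau)=\cos(\tau D)x(0)+\frac{\sin(\tau D)}{D}x'(0)
+\int_0^\tau\frac{\sin((\tau-\tau')D)}{D}E(\tau')\,d\tau'.
\]
The integral has norm $O(n^{3/2}\delta^2)$, because
$|\sin(\tau r)/r|\lesssim(1+r^2)^{-1/2}$ for $|\tau|\le1$. Integrate the formula
against $\frac2\pi\sqrt{1-\tau^2}$ over $[-1,1]$. The middle term is odd and drops
out. By \eqref{poisson}, the first term becomes $\phi(D)x(0)$.
Lemma~\ref{l:Q}(iii) then gives
\[
\|Q_n(H_\Omega)x(0)-\chi U^h\|_2\lesssim n^{3/2}(\delta^2+n^{-3/4})
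\lesssim n^{3/2}\delta^2.
\]
Since $Kn^{14/5}=o(\delta^3n^3)$, there are $\gtrsim\delta^3n^3$ points $v$ with
$|hv|\le\delta/2$ and $\chi(v)=1$. At one of them,
\[
\big|\big(Q_n(H_\Omega)x(0)\big)(v)-U(hv)\big|\lesssim\delta^{1/2}.
\]
By Lemma~\ref{l:wave}(iv),
$\|Q_n(H_\Omega)x(0)\|_\infty\gtrsim\sqrt L\asymp\sqrt{\log n}$.
\end{proof}

In higher dimensions, it is enough to prescribe the values on a sublattice of
density about $1/n$.

\begin{proposition}[a periodic constraint]\label{p:periodic}
Let $d\ge4$, $N:=\lceil n^{1/d}\rceil$, and $\Omega:=\ZZ^d\setminus N\ZZ^d$. Then
$\|Q_n(H_\Omega)\|_{p\to p}\gtrsim n^{(2d\kappa-3)/4}$ for all large $n$.
\end{proposition}
\begin{proof}
We may take $p\le2$. Let $\Lambda:=(\frac{2\pi}N\ZZ^d)/(2\pi\ZZ^d)$. For
$k\in\Lambda$, let $|k|$ denote the distance to $2\pi\ZZ^d$. Comparison with
integrals gives
\begin{equation}\label{sums}
\frac1\mu:=\sum_{k\ne0}\frac1{\sigma(k)}\asymp n,\qquad
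\sum_{k\ne0}|k|^{-4}\lesssim n\log n.
\end{equation}
Put $R:=n\sqrt\mu\asymp\sqrt n$.

Decompose $x\in X$ into the fibres $(\widehat x(\xi+k))_{k\in\Lambda}$, where
$\xi\in[-\pi/N,\pi/N)^d$. Then $x$ vanishes on $N\ZZ^d$ if and only if almost
every fibre has sum zero. So $H_\Omega$ acts on the fibre at $\xi$ as the
compression $H_\xi$ of $\operatorname{diag}(\sigma_k)$, where
$\sigma_k:=\sigma(\xi+k)$, to the vectors with sum zero. We consider only
$\xi=\sqrt{\beta\mu}\,\eta$ with $|\eta|\le1$.

\textbf{Claim:} Uniformly in $\eta$, the least eigenvalue of $H_\xi$ is
\begin{equation}\label{band}
\lambda=\mu\langle\eta\rangle^2+O(n^{-2}\log n),
\end{equation}
and it has a unit eigenvector whose coordinate at $k=0$ is $1-o(1)$.

We have $\sigma_0\lesssim1/n$, while $\sigma_k\asymp|k|^2\gtrsim n^{-1/2}$ for
$k\ne0$. The equation
\begin{equation}\label{secular}
\frac1{\lambda-\sigma_0}=\sum_{k\ne0}\frac1{\sigma_k-\lambda}
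\end{equation}
has exactly one root between $\sigma_0$ and $\min_{k\ne0}\sigma_k$. The vector
$((\sigma_0-\lambda)/(\sigma_k-\lambda))_k$ has sum zero and is an eigenvector of
$H_\xi$ for this root. By interlacing, the root is the least eigenvalue. Each term
on the right of \eqref{secular} is at least $1$, so $\lambda\lesssim1/n$. As
$|\nabla\sigma(k)|\lesssim|k|$, Taylor's formula gives
\[
\frac1{\sigma_k-\lambda}=\frac1{\sigma(k)}
-\frac{\nabla\sigma(k)\cdot\xi}{\sigma(k)^2}+O\Big(\frac1{n|k|^4}\Big)\qquad(k\ne0).
\]
The middle terms cancel under $k\mapsto-k$. By \eqref{sums}, the right side of
\eqref{secular} is $1/\mu+O(\log n)$, which proves \eqref{band}. The eigenvector
above has coordinate $1$ at $k=0$, and the squares of its other coordinates sum to
$O(n^{-1}\log n)$. The Claim is proved.

By \eqref{band}, $n\arcsin\sqrt\lambda=R\langle\eta\rangle+o(1)$ and
$(1-\lambda)^{(n+1)/2}\asymp1$. Lemma~\ref{l:Q}(ii) and Fact~\ref{f:bessel} give
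\[
Q_n(\lambda)=R^{-3/2}\Big(a_n(\eta)
\cos\big(R\langle\eta\rangle-\tfrac{3\pi}4\big)+o(1)\Big),
\qquad 0<a_n(\eta)\asymp1.
\]
By Lemma~\ref{l:Q}(i), $|Q_n|\lesssim R^{-3/2}$ on the whole spectrum of $H_\xi$.

Fix a nonzero real $\psi\in C_c^\infty(\RR^d)$ supported in the unit ball. Define
$x,y\in X$ by
\[
\widehat x(\xi)=\psi(\eta),\qquad
\widehat y(\xi)=\psi(\eta)\cos\big(R\langle\eta\rangle-\tfrac{3\pi}4\big)
\qquad(\xi=\sqrt{\beta\mu}\,\eta\in[-\pi,\pi]^d).
\]
Their fibres are supported at $k=0$. Hence, by the Claim,
\[
\big\langle Q_n(H_\Omega)(1_\Omega x),y\big\rangle
=\frac1{(2\pi)^d}\int\big(Q_n(\lambda)+o(R^{-3/2})\big)\,\widehat x\,\widehat y\,d\xi
\gtrsim\mu^{d/2}R^{-3/2}.
\]
Here we used
$\int\psi^2\cos^2(R\langle\eta\rangle-\frac{3\pi}4)\,d\eta\to\frac12\int\psi^2\,d\eta$.

Since $x$ samples a dilated Schwartz function, $\|x\|_p\lesssim\mu^{d/(2p')}$.
Also $\|y\|_2\lesssim\mu^{d/4}$, and Fact~\ref{f:harm}(iii) gives
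$\|y\|_\infty\lesssim\mu^{d/2}R^{-d/2}$. Therefore
$\|y\|_{p'}\lesssim\mu^{d/(2p)}R^{-d\kappa}$. H\"older's inequality now yields
$\|Q_n(H_\Omega)\|_{p\to p}\gtrsim R^{d\kappa-3/2}$, as required.
\end{proof}

\begin{theorem}[Main Result]\label{t:main}
Assume \eqref{setting} and \eqref{params}, and let $1\le p\le\infty$. Then the
worst magnification \eqref{Mn} satisfies
\[
M_n\asymp B_n\qquad(n\ge2),
\]
with $B_n$ as in \eqref{Bn} and constants depending only on $d$, $p$, and $\beta$.
In particular, $(M_n)$ is bounded if and only if
\begin{equation}\label{range}
d\le2,\qquad\text{or}\qquad d=3\text{ and }1<p<\infty,\qquad\text{or}\qquad
d\ge4\text{ and }\frac{2d}{d+3}\le p\le\frac{2d}{d-3}.
\end{equation}
\end{theorem}
\begin{proof}
We may take $p\le2$. The matrix $Q_n(H_\Omega)$ has width at most $n$, and
$|Q_n|\lesssim G_n$ by Lemma~\ref{l:Q}(i). So \eqref{MQ} and Lemma~\ref{l:upper}
give $M_n\lesssim B_n$. Conversely, symmetry and interpolation give
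$M_n\ge\|Q_n(H)\|_{2\to2}\ge Q_n(0)=1$. This covers bounded $n$ and the cases in
which $B_n=1$. In the remaining cases, either $d=3$ and $p=1$, or
$d\kappa>\frac32$ and hence $d\ge4$. They are covered by
Propositions~\ref{p:three} and~\ref{p:periodic}.
\end{proof}

\section{Convergence in \texorpdfstring{$\ell^p$}{lp} and the Role of the Constraint}
\label{s:conv}

The sets $\Omega$ above depend on $n$. We now pass to a single problem.

\begin{theorem}[convergence in $\ell^p$]\label{t:conv}
Assume \eqref{setting} and \eqref{params}, and let $1\le p\le\infty$.
\begin{enumerate}
\item Suppose that \eqref{range} holds, that $x_0-s\in\ell^p(\Omega)$, and that
$\|T^nx_0-s\|_p\to0$. Then $\|x_n-s\|_p\to0$. The hypothesis on $T^nx_0$ is
automatic if $1<p<\infty$, or if $p=\infty$ and $x_0-s$ vanishes at infinity.
\item Suppose that \eqref{range} fails, and let $b=0$, so that $s=0$. Then there
are a set $\Omega$, depending only on $d$, and $x_0\in\ell^p(\Omega)$ such that
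\[
\|T^nx_0\|_p\to0\qquad\text{but}\qquad\sup_n\|x_n\|_p=\infty.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i): We follow the density argument of \cite[Theorem~3.1]{BBGM}. Put $x:=x_0-s$,
and fix $k$. Then $x=(\Id-H_\Omega)^kx+H_\Omega z$ for some $z\in\ell^p(\Omega)$.
Since $|\lambda Q_n(\lambda)|\lesssim G_n(\lambda)/n$, Lemma~\ref{l:upper} and
symmetry give $\|H_\Omega Q_n(H_\Omega)\|_{p\to p}\lesssim1/n$. By
Theorem~\ref{t:main},
\[
\limsup_n\|Q_n(H_\Omega)x\|_p\lesssim\|(\Id-H_\Omega)^kx\|_p=\|T^kx_0-s\|_p.
\]
Now let $k\to\infty$. For the last assertion, note that
$|(\Id-H_\Omega)^kx|\le W^k|x|$. The right side tends to zero in $\ell^p$ when
$p>1$ and $x$ has finite support. As $\|W\|_{p\to p}\le1$, this extends to the
closure of such vectors.

(ii): Let $\Omega_*$ be a union of translates of all nonempty finite subsets of
$\ZZ^d$, placed at mutual distances at least $2$. Then $H_{\Omega_*}$ is the direct
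sum of the corresponding finite blocks. For any $\Omega$ and finitely supported
$x$, the vector $Q_n(H_\Omega)x$ is unchanged if $\Omega$ is cut down to the points
within distance $n$ of the support of $x$. Hence
$\|Q_n(H_{\Omega_*})\|_{p\to p}=M_n$ for $p<\infty$. The same holds for $p=\infty$
by symmetry, also on $c_0(\Omega_*)$.

Since $M_n\to\infty$, the uniform boundedness principle provides $x_0$ in
$\ell^p(\Omega_*)$, or in $c_0(\Omega_*)$ if $p=\infty$, with
$\sup_n\|x_n\|_p=\infty$. On each finite block, $\Id-H_{\Omega_*}$ has its
spectrum in $[0,1)$. This operator is also nonexpansive on $\ell^p$, so
$\|T^nx_0\|_p\to0$ by density.
\end{proof}

\begin{remark}[comparison with \cite{BBGM}]
Let $1\le p<2$ and $d>3/(2\kappa)$, or let $p=1$ and $d=3$. The starting point in
Theorem~\ref{t:conv}\textup{(ii)} then lies in $X$, and Fact~\ref{f:strong}
applies. The same sequence thus tends to zero in $\ell^2$ and is unbounded in
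$\ell^p$. Moreover, $p=2$ is the only exponent that satisfies \eqref{range} in
every dimension.
\end{remark}

Finally, we show that the unconstrained problem has a different threshold.

\begin{theorem}[Nesterov's method without a constraint]\label{t:free}
Assume \eqref{setting} and \eqref{params} with $\Omega=\ZZ^d$, and let
$1\le p\le\infty$. Then $\sup_n\|Q_n(H)\|_{p\to p}<\infty$ if and only if
$(d-1)\kappa\le\frac32$.
\end{theorem}
\begin{proof}
We may take $p\le2$. Suppose first that $(d-1)\kappa\le\frac32$. Then
$\phi(|\xi|)$ is a Fourier multiplier of $L^p(\RR^d)$. Indeed, for $d\le4$, it is
the Fourier transform of the projection onto $\RR^d$ of the uniform probability
measure on $S^3$. For $d\ge5$, we have $p>1$, and Facts~\ref{f:bessel}
and~\ref{f:harm}(iv) apply. By \eqref{poisson} and finite propagation speed for
the wave equation, its kernel is supported in the unit ball.

Define $K_n$ on $\ell^p(\ZZ^d)$ in three steps: extend $x$ as a constant on each
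cube $v+[0,1)^d$, apply the multiplier $\phi(n|\xi|/\sqrt\beta)$, and average over
the cubes. The matrices $K_n$ are uniformly bounded on $\ell^p$ and have width at
most $n$. The symbol of $K_n$ is
\[
\sum_{k\in2\pi\ZZ^d}\rho(\xi+k)\,\phi\big(n|\xi+k|/\sqrt\beta\big),\qquad
\rho:=\big|\widehat{1_{[0,1)^d}}\big|^2.
\]
On $[-\pi,\pi]^d$, we have $\sum_k\rho(\xi+k)=1$, $\rho(\xi)=1-O(|\xi|^2)$, and
$|\xi+k|\ge|\xi|$. The symbol therefore equals
$\phi(n|\xi|/\sqrt\beta)+O(|\xi|^2(1+n|\xi|)^{-3/2})$.

The matrix $D_n:=Q_n(H)-W^{\lceil n/2\rceil}K_n$ has width at most $2n$. The angle
$\omega:=\arcsin\sqrt{\sigma(\xi)}$ satisfies $\omega\asymp|\xi|$ and
$\omega=|\xi|/\sqrt\beta+O(|\xi|^3)$. By Lemma~\ref{l:Q}(ii), the symbol of $D_n$
is bounded by a multiple of
\[
\big(|\xi|(\log n)^2+n|\xi|^3\big)(1+n|\xi|)^{-3/2}e^{-n\sigma(\xi)/2}
\lesssim n^{-1/2}(\log n)^2G_n(\sigma(\xi)).
\]
Since $d\kappa\le\frac32+\kappa\le2$, we have $B_n\lesssim n^{1/4}$.
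Lemma~\ref{l:upper} thus gives $\|D_n\|_{p\to p}\to0$. As $\|W\|_{p\to p}\le1$,
the operators $Q_n(H)$ are uniformly bounded.

Conversely, suppose that they are uniformly bounded. We may assume $d\ge2$. Acting
on each coset of $\ZZ^d$ and dilating, we see that the functions
$Q_n(\sigma(\sqrt\beta\,\xi/n))$ are multipliers of $L^p(\RR^d)$ with uniformly
bounded norms. By Lemma~\ref{l:Q}(iii), they converge boundedly and pointwise to
$\phi(|\xi|)$, which is therefore a multiplier too. Fix a nonzero
$\psi\in C_c^\infty((1,2))$, and define $u_R$ by
$\widehat{u_R}(\xi)=\phi(|\xi|)\psi(|\xi|/R)$. For large $R$,
\[
\|u_R\|_p\lesssim R^{d-d/p},\qquad \|u_R\|_2^2\asymp R^{d-3},\qquad
\|u_R\|_\infty\lesssim R^{d/2-1}.
\]
The first estimate is the multiplier property, and the second follows from
Fact~\ref{f:bessel}. For the third, consider $u_R(y)$. If $|y|\ge\frac12$, use
polar coordinates and the bound $O(R^{-(d-1)/2})$ for the Fourier transform of the
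sphere measure. If $|y|\le\frac12$, the phases $y\cdot\xi\pm|\xi|$ have gradients
of length at least $\frac12$, and integration by parts gives rapid decay in $R$.
Inserting the three estimates into
$\|u_R\|_2^2\le\|u_R\|_p^p\|u_R\|_\infty^{2-p}$ gives
$R^{(d-1)\kappa-3/2}\lesssim1$. Hence $(d-1)\kappa\le\frac32$.
\end{proof}

\begin{remark}[stronger damping]
The Chambolle--Dossal parameters \textup{\cite{CD}}, $t_n=(n+a)/a$ with $a>2$, lie
outside \eqref{params}. They satisfy $1-\theta_k=(a+1)/k+O(k^{-2})$. Replacing $3$
by $a+1$ in Claim~2 of Lemma~\ref{l:Q} gives
$|Q_n(\lambda)|\le C_a(1+n^2\lambda)^{-(a+1)/4}e^{-n\lambda/2}$. With this
exponent, the integral in the proof of Lemma~\ref{l:upper} is $O(n^{-d})$ whenever
$a+1>2d\kappa$, and $(M_n)$ is then bounded. In dimension three, every $a>2$
therefore restores stability in the maximum norm, whereas every sequence
satisfying \eqref{params} loses a factor of order $\sqrt{\log n}$ in the worst
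case.
\end{remark}

\end{document}
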